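# A Short Convergence Proof for Proximal-Based Pre-correction Decomposition Methods under a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained convergence proof for the first proximal-based pre-correction decomposition method of Huang and Liu. One Lagrangian inequality yields both the contraction of the iterates and the optimality of their limit, so no monotone operator theory is needed. We assume that a saddle point exists and that the parameter matrices satisfy a growth condition, which holds whenever their eigenvalues stay in a compact subinterval of $(0,\infty)$. The original statement has no such condition and is false without one. An example shows that the growth we allow is sharp. The same proof covers the second method, provided its step length is corrected or its relaxation factor is restricted. As printed, that method can fail even with constant matrices.

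**Keywords** Structured convex programming · Parallel splitting · Prediction-correction method · Saddle point · Fejér monotonicity

**Mathematics Subject Classification** 90C25 · 65K05

## 1 Introduction

Let $f:\mathbb R^n\to(-\infty,+\infty]$ and $g:\mathbb R^m\to(-\infty,+\infty]$ be closed, proper and convex, and let $A\in\mathbb R^{m\times n}$. Our subject is the separable program

$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax=y. \tag{1.1}$$

With $u=(x,y)$, $\theta(u)=f(x)+g(y)$ and $Bu=Ax-y$, its Lagrangian is

$$L(u,\lambda)=\theta(u)+\langle\lambda,Bu\rangle .$$

The primal-dual solutions are the saddle points of $L$, that is, the points $w^*=(u^*,\lambda^*)$ such that

$$L(u^*,\lambda)\le L(u,\lambda^*)\qquad\text{for all } w=(u,\lambda). \tag{1.2}$$

Chen and Teboulle [4] decouple $x$ from $y$ by predicting the multiplier and then taking two independent proximal steps. He [7] splits the augmented Lagrangian in parallel and corrects the result along a descent direction. A common framework for proximal decomposition methods is given in [8]. Huang and Liu [9] combine the approaches of [4] and [7] in two algorithms. Their main theorem [9, Theorem 3.2] asserts that the first converges to a saddle point, and [9, Theorem 3.5] asserts the same for the second. Their proof treats the blocks separately, extracts nested subsequences of iterates and subgradients, and uses the closedness of maximal monotone graphs.

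Shorter analyses of related methods are known. Solodov [10] places the Chen–Teboulle method in an inexact proximal framework. Becker [1] identifies it with a proximal point iteration in a fixed metric, an argument that does not include the direction step of [9]. The closest general results are those of Bùi and Combettes [3, Theorem 4.2] and Giselsson [5, Theorem 2], which extend the projection-proximal method of Solodov and Svaiter [11]. They can be applied here, but checking their hypotheses already takes the computations of our only lemma (see Remark 3.2).

It is natural to ask how little is needed beyond those computations. We show that one termwise comparison of quadratic forms and one subsequence suffice. The whole proof of the main theorem consists of Lemma 3.1 and Theorem 3.1 below.

Neither theorem of [9] is true exactly as printed, so we specify what is proved.

- For the first algorithm, [9] allows arbitrary positive definite matrix sequences, although its proof needs bounds on them. We prove the full conclusion, for every starting point and every relaxation factor $\gamma\in(0,2)$, under the growth condition (3.3). This condition is weaker than uniform eigenvalue bounds. Example 4.1 shows that it cannot be dropped.
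- For the second algorithm, the printed step length has a superfluous term. Under a similar growth condition, we prove convergence for all $\gamma\in(0,2)$ when the term is deleted, and for a smaller range of $\gamma$ when it is kept. Example 4.2 shows that some such change is necessary.

The ingredients have known sources. The predicted multiplier and the use of Lagrangian inequalities come from [4], and treating that multiplier as the dual part of the proximal point follows [1, 10]. The contraction step is the standard one of [3, 5, 7, 11]. Inequality (3.2) is essentially [9, Lemma 3.2], which we reprove. The series in (3.3) is modelled on the condition of Brézis and Lions [2] for the proximal point algorithm. Our contribution is the direct argument, together with the hypotheses and examples that repair the statements.

Sect. 2 puts the two algorithms in a common form, Sect. 3 proves convergence, Sect. 4 gives the counterexamples, and Sect. 5 concludes.

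Throughout, the set $\mathcal W^*$ of saddle points is assumed to be nonempty.

**Notation** The norm $\|\cdot\|$ is Euclidean, and $\|v\|_G^2=\langle v,Gv\rangle$. For symmetric matrices, $G\preceq G'$ means that $G'-G$ is positive semidefinite.

## 2 Motivation and Algorithms

Both methods start from an arbitrary $w^0=(x^0,y^0,\lambda^0)$. They use a factor $\gamma\in(0,2)$ and symmetric positive definite matrices $R_k\in\mathbb R^{n\times n}$ and $H_k,S_k,T_k\in\mathbb R^{m\times m}$. For the iterate $w^k=(u^k,\lambda^k)$ and the predictor $\tilde w^k=(\tilde u^k,\tilde\lambda^k)$, write

$$e^k=u^k-\tilde u^k,\qquad r^k=Bu^k,\qquad \tilde r^k=B\tilde u^k,\qquad p^k=\lambda^k+H_kr^k,$$

and put $D_k=\operatorname{diag}(A^TH_kA,\,H_k)$. Since we study the infinite sequence of iterates, the tolerance test of [9] is omitted.

**Algorithm 2.1** ([9]) Let $E_k=\operatorname{diag}(R_k,S_k)$ and $Q_k=D_k+E_k$.

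Step 1 (*proximal step*). Compute

$$\begin{aligned}
\tilde x^k&=\arg\min_x\Big\{f(x)+\langle\lambda^k,Ax\rangle+\tfrac12\|Ax-y^k\|_{H_k}^2+\tfrac12\|x-x^k\|_{R_k}^2\Big\},\\
\tilde y^k&=\arg\min_y\Big\{g(y)-\langle\lambda^k,y\rangle+\tfrac12\|Ax^k-y\|_{H_k}^2+\tfrac12\|y-y^k\|_{S_k}^2\Big\},
\end{aligned}$$

and $\tilde\lambda^k=\lambda^k+T_k^{-1}\tilde r^k$.

Step 2 (*direction step*). With $d^k=\operatorname{diag}(Q_k,T_k)(w^k-\tilde w^k)$, set

$$w^{k+1}=w^k-\gamma\frac{\sigma_k}{\|d^k\|^2}\,d^k \tag{2.1}$$

(and $w^{k+1}=w^k$ if $d^k=0$), where

$$\sigma_k=\|e^k\|_{E_k}^2+\tfrac12\|r^k\|_{H_k}^2+\tfrac12\|\tilde r^k\|_{H_k}^2. \tag{2.2}$$

**Algorithm 2.2** ([9]) Let $Q_k=\operatorname{diag}(R_k,S_k)$, and require $E_k:=Q_k-D_k\succeq0$.

Step 1 (*proximal step*). Solve the separable problem

$$\tilde u^k=\arg\min_u\Big\{L(u,p^k)+\tfrac12\|u-u^k\|_{Q_k}^2\Big\}, \tag{2.3}$$

and set $\tilde\lambda^k=\lambda^k+T_k^{-1}\tilde r^k$.

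Step 2 (*direction step*). With $d^k=\operatorname{diag}(Q_k,T_k)(w^k-\tilde w^k)$, apply (2.1) with

$$\sigma_k=\|e^k\|_{Q_k}^2+\langle H_kr^k,\tilde r^k\rangle+\|\lambda^k-\tilde\lambda^k\|_{T_k}^2. \tag{2.4}$$

Expanding the two $H_k$-terms in Algorithm 2.1 about $x^k$ and $y^k$ shows that its predictor also satisfies (2.3), with its own $Q_k$. The multiplier in (2.3) is $p^k$, which suggests comparing $w^k$ with

$$z^k=(\tilde u^k,p^k)$$

instead of $\tilde w^k$. For both algorithms,

$$w^k-z^k=(e^k,-H_kr^k),\qquad d^k=(Q_ke^k,-\tilde r^k). \tag{2.5}$$

Neither vector involves $\tilde\lambda^k$ or $T_k$.

## 3 Convergence Analysis

The proof compares the inner product of the two vectors in (2.5) with their lengths:

$$\begin{aligned}
\phi_k&:=\langle w^k-z^k,d^k\rangle=\|e^k\|_{Q_k}^2+\langle H_kr^k,\tilde r^k\rangle,\\
\rho_k^2&:=\|w^k-z^k\|^2+\|d^k\|^2=\|e^k\|_{I+Q_k^2}^2+\|H_kr^k\|^2+\|\tilde r^k\|^2 .
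\end{aligned}$$

**Lemma 3.1** *For either algorithm, every $k$ and every $w=(u,\lambda)$,*

$$L(\tilde u^k,\lambda)\le L(u,p^k)+\langle z^k-w,d^k\rangle, \tag{3.1}$$

$$\phi_k\ge\|e^k\|_{E_k}^2+\tfrac12\|r^k\|_{H_k}^2+\tfrac12\|\tilde r^k\|_{H_k}^2. \tag{3.2}$$

*Proof* The first-order condition for (2.3) is

$$\theta(\tilde u^k)+\langle p^k,\tilde r^k\rangle\le L(u,p^k)+\langle\tilde u^k-u,Q_ke^k\rangle .$$

Adding $\langle\lambda-p^k,\tilde r^k\rangle$ to both sides gives (3.1).

Since $r^k-\tilde r^k=A(x^k-\tilde x^k)-(y^k-\tilde y^k)$, the parallelogram law gives $\|e^k\|_{D_k}^2\ge\frac12\|r^k-\tilde r^k\|_{H_k}^2$. Adding $\|e^k\|_{E_k}^2+\langle H_kr^k,\tilde r^k\rangle$ to both sides gives (3.2). ∎

### 3.1 Convergence of Algorithm 2.1

**Theorem 3.1** *Suppose that $\mathcal W^*\neq\emptyset$ and that there are numbers $\kappa_k>0$ with*

$$I+Q_k^2\preceq\kappa_kE_k,\qquad 2(I+H_k^2)\preceq\kappa_kH_k,\qquad \sum_k\kappa_k^{-2}=\infty. \tag{3.3}$$

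*Then, for every $w^0$ and every $\gamma\in(0,2)$, the iterates of Algorithm 2.1 converge to a point of $\mathcal W^*$.*

*Proof* Compare $\rho_k^2$ with (2.2) term by term, using (3.3). Together with (3.2), this gives

$$\rho_k^2/\kappa_k\le\sigma_k\le\phi_k. \tag{3.4}$$

Let $w^*\in\mathcal W^*$. By (1.2), $L(u^*,p^k)\le L(\tilde u^k,\lambda^*)$, so (3.1) at $w=w^*$ gives $\langle z^k-w^*,d^k\rangle\ge0$. Hence $\langle w^k-w^*,d^k\rangle\ge\phi_k\ge\sigma_k$. Expanding (2.1), and then using (3.4) and $\|d^k\|\le\rho_k$, we obtain

$$\|w^k-w^*\|^2-\|w^{k+1}-w^*\|^2\ \ge\ \gamma(2-\gamma)\frac{\sigma_k^2}{\|d^k\|^2}\ \ge\ \gamma(2-\gamma)\frac{\rho_k^2}{\kappa_k^2}. \tag{3.5}$$

(If $d^k=0$, then $e^k=0$ and $r^k=\tilde r^k=0$, so both ends of (3.5) vanish.)

Thus $\{w^k\}$ is bounded and $\sum_k\rho_k^2/\kappa_k^2<\infty$. As $\sum_k\kappa_k^{-2}=\infty$, there is a subsequence along which $\rho_k\to0$ and $w^k$ tends to some $w^\infty=(u^\infty,\lambda^\infty)$. Along it, $z^k\to w^\infty$ and $d^k\to0$. Since $\theta$ is lower semicontinuous, (3.1) gives in the limit

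$$L(u^\infty,\lambda)\le L(u,\lambda^\infty)\qquad\text{for all }(u,\lambda).$$

So $w^\infty\in\mathcal W^*$. By (3.5), $\|w^k-w^\infty\|$ is nonincreasing. It tends to zero along a subsequence, and therefore $w^k\to w^\infty$. ∎

**Remark 3.1** Condition (3.3) holds if the eigenvalues of $H_k,R_k,S_k$ lie in a fixed interval $[a,b]\subset(0,\infty)$ for all $k$, or merely for infinitely many $k$. For those $k$, both $\|Q_k\|$ and $\|H_k\|$ are at most $c=b(2+\|A\|^2)$, and we may take $\kappa_k=2(1+c^2)/a$. For every other $k$, a sufficiently large $\kappa_k$ works. No bound on $T_k$ and no rank condition on $A$ is needed.

**Remark 3.2** Under uniform bounds, Theorem 3.1 could also be deduced from [3, Theorem 4.2 and Remark 4.3] or [5, Theorem 2], with the kernel

$$\begin{pmatrix}Q_k&0\\ B&H_k^{-1}\end{pmatrix}.$$

Identifying the resolvent and checking that the kernel is strongly monotone take the two computations of Lemma 3.1. One must then check that the saddle operator is maximal monotone, that the kernels are uniformly Lipschitz, and that the effective relaxation $\gamma\sigma_k/\phi_k$ stays away from zero. The proof above replaces these further checks and the general theorem itself.

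### 3.2 Convergence of Algorithm 2.2

In the present notation, (2.4) reads $\sigma_k=\phi_k+\|\tilde r^k\|_{T_k^{-1}}^2$. This violates the upper bound in (3.4) whenever $\tilde r^k\ne0$, and there are two ways to compensate.

**Theorem 3.2** *Suppose that $\mathcal W^*\ne\emptyset$ and that (3.3) holds with its first inequality weakened to $I+Q_k^2\preceq\kappa_kQ_k$. The iterates of Algorithm 2.2 converge to a point of $\mathcal W^*$ in each of the following cases:*

*(i) the last term of (2.4) is deleted, and $\gamma\in(0,2)$;*

*(ii) formula (2.4) is kept, there is $\tau>0$ with $T_k^{-1}\preceq\tau H_k$ for all $k$, and $0<\gamma<2/(1+2\tau)$.*

*Proof* Put $s_k=\frac12\|r^k\|_{H_k}^2+\frac12\|\tilde r^k\|_{H_k}^2$. By (3.2), $s_k\le\phi_k$. Also $\|e^k\|_{Q_k}^2=\phi_k-\langle H_kr^k,\tilde r^k\rangle\le\phi_k+s_k$. Termwise comparison therefore gives

$$\rho_k^2\le\kappa_k\big(\|e^k\|_{Q_k}^2+s_k\big)\le3\kappa_k\phi_k .$$

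Let $c=1$ in case (i) and $c=1+2\tau$ in case (ii). In the latter case $\|\tilde r^k\|^2_{T_k^{-1}}\le2\tau s_k$, so in both cases $\phi_k\le\sigma_k\le c\phi_k$.

Replace $(\gamma,\sigma_k,\kappa_k)$ by $(c\gamma,\sigma_k/c,3c\kappa_k)$. The update (2.1) is unchanged, the new factor lies in $(0,2)$, the series still diverges, and (3.4) holds. The proof of Theorem 3.1 now applies word for word from (3.4) on. ∎

## 4 Counterexamples

Both examples use $n=m=1$, $A=1$ and $f=g=0$. The saddle operator is then a scaled planar rotation, a standard test case for proximal methods (see, e.g., [6]). Here $\mathcal W^*=\{(t,t,0):t\in\mathbb R\}$. From (2.3) we get $Q_ke^k=(p^k,-p^k)$, and hence

$$d^k=(p^k,-p^k,-\tilde r^k),\qquad \langle z^k,d^k\rangle=0,\qquad \phi_k=\langle w^k,d^k\rangle. \tag{4.1}$$

**Example 4.1** (*The series condition in Theorem 3.1 is sharp.*) Let $\kappa_k\ge9$ be any sequence with $\sum_k\kappa_k^{-2}<\infty$, for instance $\kappa_k=9(k+1)$. Put $h_k=3/\kappa_k\le1/3$. Run Algorithm 2.1 from $w^0=(0,0,1)$ with

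$$H_k=h_k,\qquad R_k=S_k=1/h_k,$$

and any $T_k$ and $\gamma$. The two matrix inequalities in (3.3) hold, since they read $3h_k^2+h_k^4\le2$ and $2(1+h_k^2)\le3$.

By (4.1), the iterates stay in the plane $x+y=0$, so their distance to $\mathcal W^*$ is $\|w^k\|$. The Cauchy–Schwarz inequality gives $(p^k)^2\le(1+2h_k^2)\|w^k\|^2$ and $(r^k)^2\le2\|w^k\|^2$. Since $Q_k\succeq h_k^{-1}I$,

$$\|w^k-z^k\|^2\le h_k^2\big(2(p^k)^2+(r^k)^2\big)\le5h_k^2\|w^k\|^2 .$$

Writing $w^{k+1}=w^k-\xi_kd^k$ and using (4.1), we find

$$\begin{aligned}
\|w^{k+1}\|^2&=\|w^k\|^2-2\xi_k\langle w^k-z^k,d^k\rangle+\xi_k^2\|d^k\|^2\\
&\ge\|w^k\|^2-\|w^k-z^k\|^2\ \ge\ (1-5h_k^2)\|w^k\|^2 .
\end{aligned}$$

As $\prod_k(1-5h_k^2)>0$, the iterates stay bounded away from $\mathcal W^*$.

Thus [9, Theorem 3.2] is false for unrestricted matrices. Its proof uses bounds on them tacitly, in deducing (3.14) and (3.15) of that paper.

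**Example 4.2** (*Algorithm 2.2 can fail with constant matrices.*) Take $H_k=T_k=1$, $R_k=S_k=2$, $\gamma=3/2$ and $w^0=(-2,2,2)$. Then $E_k=I$ is positive definite, and

$$\tilde w^0=(-1,1,0),\qquad d^0=w^0,\qquad \|d^0\|^2=12,\qquad\sigma_0=16 .$$

So $w^1=-w^0$. The iteration commutes with multiplication by scalars, and hence $w^k=(-1)^kw^0$.

This contradicts [9, Theorem 3.5]. The error is in [9, Theorem 3.4]: the inequalities added there contain $\lambda^k-\lambda^*$, whereas the stated sum contains $\tilde\lambda^k-\lambda^*$. The discrepancy is the last term of (2.4).

The constant $2/(1+2\tau)$ in Theorem 3.2(ii) cannot be increased. For $t>1$, let $h=\sqrt{2t/(t^2-1)}$ and take

$$H_k=R_k=S_k=h,\qquad T_k^{-1}=\tau h,\qquad w^0=(-1,1,h(1-t)).$$

Then $\tilde u^0=(t,-t)$, $d^0=h(1+t)w^0$, $\phi_0=2h(1+t^2)$ and $\sigma_0=\phi_0+4\tau ht^2$. By (4.1), $w^1=(1-\gamma\sigma_0/\phi_0)w^0$, and so

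$$w^k=\Big[1-\gamma\Big(1+\frac{2\tau t^2}{1+t^2}\Big)\Big]^k\,w^0 .$$

If $\gamma(1+2\tau)>2$, this sequence is unbounded for large $t$.

**Remark 4.1** The parameters used for Algorithm 2.1 in the experiments of [9] satisfy Theorem 3.1. Those used for Algorithm 2.2 give $\gamma(1+2\tau)=2.5$ and fall outside Theorem 3.2(ii). We make no claim about convergence for that particular choice.

## 5 Conclusion

Once the iterate is compared with $(\tilde u^k,p^k)$, convergence of the first Huang–Liu method follows from the Lagrangian inequality (3.1) and the comparison (3.4). The proof needs a saddle point and the growth condition (3.3), which covers all matrix sequences with eigenvalues in a compact subinterval of $(0,\infty)$. The same argument handles the second method after its step length is corrected or its relaxation factor is restricted. The examples show that the unrestricted statements admit no proof.
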